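\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{a4wide}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}

\begin{document}
\title{Optimal Rates in the Central Limit Theorem\\ for Some Non-Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an unconditional, isotropic random vector with density $e^{-u}$, where
$u(x_1^\kappa,\dots,x_n^\kappa)$ is convex on the positive orthant for some $\kappa>1$.
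Grupel proved a Berry--Esseen bound of order $\sum|\theta_i|^3$ for the marginals $\theta\cdot X$.
We first improve this to $\sum\theta_i^4$, plus a term that matters only when the $|X_i|$ are nearly
constant and that cannot be omitted. If $u$ is also non-decreasing on the orthant, as it is for the
$\ell_p$ balls with $0<p<1$, we bound the total variation distance by
$C\kappa\sum\theta_i^4\bE X_i^4$, with $C$ universal. The fourth powers and the factor $\kappa$ are
both optimal. We then extend Grupel's theorem to a class of non-convex densities that have bounded
covariance but need have no symmetry, for most choices of the signs of the $\theta_i$.
Finally, for every $0<p<1$ we construct isotropic $p$-convex bodies, in all large even dimensions,
that have no approximately Gaussian marginal.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be a random vector in $\bR^n$, let $\theta$ belong to the unit sphere
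$S^{n-1}$, and let $G$ be a standard Gaussian variable. We ask how close $\theta\cdot X$ is to $G$,
in the Kolmogorov distance $d_K$ or in the total variation distance $d_{TV}\ge d_K$.
We call $X$ \emph{isotropic} if it is centered with identity covariance, and \emph{unconditional}
if its law is invariant under changes of sign of the coordinates. Throughout, we write
$$\beta=\sum_{i=1}^n|\theta_i|^3,\qquad \tau=\sum_{i=1}^n\theta_i^4,\qquad\text{so that}\qquad
\|\theta\|_\infty^4\le\tau\le\|\theta\|_\infty\sqrt\tau\le\beta\le\|\theta\|_\infty .$$
For the diagonal direction $\theta=(1,\dots,1)/\sqrt n$ we have $\beta=1/\sqrt n$ and $\tau=1/n$.

For convex bodies, and more generally for isotropic log-concave densities, the optimal rate is known.
Klartag proved that most marginals are nearly Gaussian \cite{K1}, and that
$d_K(\theta\cdot X,G)\le C\tau$ for every $\theta$ in the unconditional case \cite{K2}.
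Following Bobkov, Chistyakov and G\"otze \cite{BCG}, the rate $1/n$ for a uniformly random $\theta$
was recently obtained without symmetry, by Hu \cite{H} in the Wasserstein distance and by
Klartag \cite{K4} in $d_K$.

Less is known for non-convex bodies such as $B_p^n=\{x;\ \sum|x_i|^p\le1\}$, $0<p<1$.
Goldstein and Shao \cite{GS} showed that every unconditional, isotropic $X$ with a density satisfies
\begin{equation}\label{eq:GS}
d_K(\theta\cdot X,G)\le 2\sum_i|\theta_i|^3\bE|X_i|^3+8.4\Var\Big(\sum_i\theta_i^2X_i^2\Big);
\end{equation}
see also Meckes and Meckes \cite{MM}. Using a Poincar\'e inequality of Klartag \cite{K3},
Grupel \cite[Theorem 1.1]{Gr} proved that $d_K(\theta\cdot X,G)\le C_\kappa\beta$ for the class of
densities in the next theorem. Our first result sharpens his bound.

\begin{theorem}\label{thm:main}
Let $\kappa>1$, and let $X$ be an unconditional, isotropic random vector with density $e^{-u}$,
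such that $u(x_1^\kappa,\dots,x_n^\kappa)$ is convex on $\bR^n_+$. Let $\theta\in S^{n-1}$.
\begin{enumerate}
\item[(a)] Put $s^2=\sum_i\theta_i^2\Var|X_i|$. For every $M\ge1$,
$$d_K(\theta\cdot X,G)\le C_{\kappa,M}\left(\tau+\min\left\{\beta,\
\Big(\frac{\|\theta\|_\infty}{s}\Big)^M\right\}\right).$$
\item[(b)] If in addition $u$ is non-decreasing in each coordinate on $\bR^n_+$, then,
with $C$ universal,
$$d_{TV}(\theta\cdot X,G)\le C\kappa\sum_{i=1}^n\theta_i^4\,\bE X_i^4\le C_\kappa\tau .$$
\end{enumerate}
\end{theorem}

Part (b) applies to the isotropic dilate of $B_p^n$, with $\kappa=1/p$. In the diagonal direction it
replaces $O(1/\sqrt n)$ by $O(1/n)$, in a stronger metric. The order $\tau$ is optimal for every
$\theta$. The factor $\kappa$ is optimal too: for bounded fourth moments, the worst error in the
diagonal direction is of order $\kappa/n$ throughout the range $1<\kappa\le n$.

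Part (a) has exactly Grupel's hypotheses and implies his theorem. In the diagonal direction it gives
the rate $O(1/n)$ as soon as $\sum_i\Var|X_i|\ge n^\varepsilon$ for a fixed $\varepsilon>0$.
Here $n^\varepsilon$ cannot be replaced by any constant, since the error may then be of order
$1/\sqrt n$. These optimality statements are proved in Proposition \ref{prop:sharp}.

We deduce part (b) from a fourth-moment version of (\ref{eq:GS}), in total variation, which needs
no convexity of any kind.

\begin{theorem}\label{thm:solid}
Let $X$ be an unconditional, isotropic random vector with finite fourth moments, whose density is
non-increasing in each $|x_i|$. Then for every $\theta\in S^{n-1}$,
$$d_{TV}(\theta\cdot X,G)\le C\sum_{i=1}^n\theta_i^4\,\bE X_i^4
+C\Var\Big(\sum_{i=1}^n\theta_i^2X_i^2\Big),$$
where $C$ is a universal constant.
\end{theorem}

Grupel asked for a class that contains the $\ell_p$ balls and satisfies a central limit theorem under
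a weaker condition than unconditionality. Here is such a class. Fix $\kappa>1$ and $\lambda\ge1$.
A \emph{chart} is a function of one of the following three types:
$$\begin{array}{lll}
\text{linear:}&\phi(x)=x,& x\in\bR;\\
\text{one-sided:}&\phi(x)=x^{1/\kappa},& x>0;\\
\text{folded:}&\phi(x)=\max\{x,-bx\}^{1/\kappa},& x\ne0,\quad\text{where }1\le b\le\lambda .
\end{array}$$
We write $X\in\cC(\kappa,\lambda)$ if $\Var X_i=1$ for all $i$, $\Cov X\le\lambda\,\mathrm{Id}$,
and $X$ has a density
$$\exp\big(-V(\phi_1(x_1),\dots,\phi_n(x_n))\big)$$
on the product of the domains of some charts $\phi_1,\dots,\phi_n$, where
$V:\bR^n\to\bR\cup\{\infty\}$ is convex. The class contains the vectors of Theorem \ref{thm:main}
and all isotropic log-concave vectors. After scaling, and with $\kappa=1/p$ and $\lambda=\lambda(p)$,
it also contains non-convex bodies with no symmetry under sign changes, such as $B_p^n\cap\bR^n_+$
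and $\{\sum\max\{x_i,-2x_i\}^p\le1\}$ (Remark \ref{rem:examples}).

Put $R_i=\phi_i(X_i)^\kappa$ if $\phi_i$ is folded, and $R_i=X_i$ otherwise. Put
$$s^2=\sum_i\theta_i^2\Var R_i,\qquad \sigma_\theta^2=\Var(\theta\cdot X),\qquad
\Delta(\theta)=d_K\big(\theta\cdot(X-\bE X),\,\sigma_\theta G\big).$$
Without symmetry, a prescribed marginal can be far from Gaussian. We therefore consider
$\delta\theta=(\delta_1\theta_1,\dots,\delta_n\theta_n)$, where $\delta$ is uniform on $\{\pm1\}^n$.

\begin{theorem}\label{thm:general}
Let $X\in\cC(\kappa,\lambda)$, $\theta\in S^{n-1}$ and $M\ge1$. Then
$$\big(\bE_\delta\,\Delta(\delta\theta)^2\big)^{1/2}\le C_{\kappa,\lambda,M}
\left(\|\theta\|_\infty\sqrt\tau+\min\left\{\beta,\
\Big(\frac{\|\theta\|_\infty}{s}\Big)^M\right\}\right).$$
If $X$ is symmetric about its mean, then $\|\theta\|_\infty\sqrt\tau$ may be replaced by $\tau$.
\end{theorem}

The right-hand side is always $O(\beta)$. If $s$ is bounded below, as it is for the two bodies above,
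then $M=4$ leaves only the term $\|\theta\|_\infty\sqrt\tau$. This term is optimal over the class for
every $\theta$, and it equals $1/n$ for the directions $(\pm1,\dots,\pm1)/\sqrt n$.

We finally turn to \emph{$p$-convex} bodies, $0<p<1$. These are the bodies $K=-K$ such that
$t^{1/p}K+(1-t)^{1/p}K\subseteq K$ for $0<t<1$. Grupel \cite[Theorem 1.2]{Gr} constructed such a body
in $\bR^N$ whose marginals are far from Gaussian in the directions of a subspace of dimension about
$N^{2/5}$. These directions form a null set. We show that all directions can fail at once.

\begin{theorem}\label{thm:pconvex}
For every $0<p<1$ there are $c_p>0$ and $n_p$ with the following property. For $n\ge n_p$ there is an
unconditional, isotropic random vector $X$, uniform in a $p$-convex body in $\bR^{2n}$, such that for
every $\theta\in S^{2n-1}$ the Kolmogorov distance from $\theta\cdot X$ to every Gaussian variable is
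at least $c_p$.
\end{theorem}

\begin{remark}
Conditioning on the $|X_i|$ and expanding a product of cosines goes back to \cite{K2}.
Directions with random signs were studied by Bobkov \cite{Bo}. The cancellation used in
Proposition \ref{prop:low} is the one used for spherical averages in \cite{K4}; see also \cite{BCG,H}.
Theorem \ref{thm:general}, and our proof of Theorem \ref{thm:main}(a), rely on the recent solution of
the Kannan--Lov\'asz--Simonovits (KLS) conjecture, which we quote from \cite{BKL}. The other results
do not. The steps specific to the non-convex setting are the high-frequency estimates of Section 2,
Lemma \ref{lem:poincare} and Proposition \ref{prop:high}.
\end{remark}

We write $c,C$ for positive constants that may change from line to line. They are universal, except in
Section 3, where they may depend on $\kappa$ and $\lambda$. Any further dependence is shown by a
subscript. The Euclidean norm is $|x|$, the Fourier transform is $\hat g(t)=\int e^{ity}g(y)\,dy$,
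and $\sinc y=\sin y/y$.

\section{A Class of Densities without Convexity}

In this section we prove Theorem \ref{thm:solid} and Theorem \ref{thm:main}(b). We cut the density
into pieces on which $\sum\theta_i^4x_i^4$ is bounded. The pieces are no longer monotone, but they
keep the following weaker property.

\begin{defi}
An integrable, unconditional function $f\ge0$ on $\bR^n$ is \emph{$N$-monotone} if, for each $i$,
the function $f(x)/|x_i|^N$ is non-increasing in $|x_i|$.
\end{defi}

We denote by $f_*\in L^1(\bR)$ the density of the image of $f(x)\,dx$ under
$x\mapsto x_1+\dots+x_n$.

\begin{lemma}\label{lem:mono}
Let $f$ be $N$-monotone, $N\ge0$.
\begin{enumerate}
\item[(i)] For all $t$,
$\ |\widehat{f_*}(t)|\le\int f(x)\exp\big(-c_N\sum_i\min\{t^2x_i^2,1\}\big)\,dx$.
\item[(ii)] For $r>0$, the function $(f1_{\{\|x\|_\infty>r\}})_*$ has variation at most
$C_Nr^{-3}\int|x|^2f$.
\end{enumerate}
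\end{lemma}

\begin{proof}
(i) The ratio of $\int_0^by^N(1-|\cos y|)\,dy$ to $\int_0^by^N\min\{y^2,1\}\,dy$ is positive and
continuous in $b>0$, with positive limits at $0$ and at $\infty$. Hence it is at least some $c_N>0$.
With $h(y)=\exp(-c_N\min\{y^2,1\})$, it follows that
$$\int_0^by^N|\cos ty|\,dy\le\int_0^by^Nh(ty)\,dy\qquad(b>0,\ t\in\bR).$$
Unconditionality gives $\widehat{f_*}(t)=\int f\prod_i\cos(tx_i)$. As a function of $y=|x_i|$, with
the other coordinates fixed, $f$ is a non-negative mixture of the functions $y^N1_{[0,b]}(y)$.
So in $\int f\prod_i|\cos(tx_i)|$ we may replace the factors by $h(tx_i)$, one at a time, without
decreasing the integral.

(ii) Split $\{\|x\|_\infty>r\}$ into the sets
$\Omega_i=\{|x_i|>r,\ |x_j|\le r\text{ for }j<i\}$. Let $g(y)$, $y>0$, be $f$ as a function of $|x_i|$
alone. Then $g(r)\le2^{N+1}r^{-1}\int_{r/2}^rg$, and $g'\le Ng/y$ in the sense of distributions.
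Thus the positive variation of $g1_{(r,\infty)}$ is at most $C_Nr^{-1}\int_{r/2}^\infty g$.
This function is integrable, so its variation is twice its positive variation.
The derivative of $(f1_{\Omega_i})_*$ is the image of the measure $\partial_i(f1_{\Omega_i})$, and
hence has total mass at most $C_Nr^{-1}\int_{\{|x_i|>r/2\}}f$. Now sum over $i$, using
$\sum_i1_{\{|x_i|>r/2\}}\le4|x|^2/r^2$.
\end{proof}

Let $\gamma_v$ be the centered Gaussian density of variance $v$.

\begin{lemma}\label{lem:piece}
Let $f$ be $8$-monotone and supported in $\{|x|^2\le2,\ \sum x_i^4\le\rho\}$. Then
$$\Big\|f_*-\int\gamma_{|x|^2}\,f(x)\,dx\Big\|_{L^1(\bR)}\le C\rho\int f+C\int_{\{|x|^2<1/2\}}f .$$
\end{lemma}

\begin{proof}
We may assume that $\int f=1$ and that $a=\rho^{1/4}\le1/4$. Note that $\|x\|_\infty\le a$ on the
support of $f$. Put $m=\int_{\{|x|^2<1/2\}}f$ and $T_0=1/(4a)$. Fix a Schwartz function $H$ with
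$\hat H=1$ on $[-1,1]$ and $\hat H=0$ outside $[-2,2]$, and let $H_T(y)=TH(Ty)$.
We use the Carlson--Beurling inequality
\begin{equation}\label{eq:carlson}
\|g\|_1^2\le C\|\hat g\|_2\,\|\hat g'\|_2 .
\end{equation}

\emph{Low frequencies.} Fix $x$ in the support of $f$ with $v=|x|^2\ge1/2$. Let $t$ be real with
$|t|\le2T_0$, and let $z\in\mathbb C$ satisfy $|z-t|\le1$. Then $|zx_i|\le1$ for all $i$.
We have $|\log\cos\zeta+\zeta^2/2|\le|\zeta|^4/8$ for $|\zeta|\le1$, so
$$\prod_i\cos(zx_i)=e^{-vz^2/2+E},\qquad |E|\le\min\{\rho|z|^4,\ v|z|^2/8\}.$$
Hence $|\prod_i\cos(zx_i)-e^{-vz^2/2}|\le C\rho e^{-ct^2}$. By Cauchy's estimate, the derivative of
this difference at $t$ obeys the same bound. Let $\mu_x$ be the law of $\sum\delta_ix_i$.
By (\ref{eq:carlson}),
$$\|H_{T_0}*(\mu_x-\gamma_v)\|_1\le C\rho,\qquad
\|H_{T_0}*\gamma_v-\gamma_v\|_1\le Ce^{-cT_0^2}\le C\rho .$$
For $v<1/2$ we use only $\|H_{T_0}*\mu_x-\gamma_v\|_1\le C$. Since $f_*=\int\mu_xf(x)\,dx$, we get
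\begin{equation}\label{eq:lowpart}
\Big\|H_{T_0}*f_*-\int\gamma_{|x|^2}f(x)\,dx\Big\|_1\le C(\rho+m).
\end{equation}

\emph{High frequencies.} We cannot delete the region where $|x|$ is small without destroying
monotonicity, so we damp it. Let $\chi$ equal $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$,
and be linear in between. Put
$$w(x)=\|x\|_\infty^{\,15\chi(|x|^2)},\qquad \tilde f=wf .$$
Then $\tilde f\le f$ and $\|f-\tilde f\|_1\le m$. For $0<\|x\|_\infty\le1$,
$$x_i\,\partial_i\log w\le15\big(1+8\|x\|_\infty^2\,\big|\log\|x\|_\infty\big|\big)\le45 .$$
So $f_r=\tilde f1_{\{\|x\|_\infty\le r\}}$ is $53$-monotone for every $r\le a$, and $f_a=\tilde f$.
If $|t|\ge1/(4r)$, then $\sum_i\min\{t^2x_i^2,1\}\ge|x|^2/(16r^2)$ on the support of $f_r$.
Apply Lemma \ref{lem:mono}(i), treating $|x|^2\le1/4$ and $|x|^2>1/4$ separately. This gives
$$|\widehat{(f_r)_*}(t)|\le r^{15}+e^{-c/r^2}\le Cr^{15}\qquad(|t|\ge1/(4r)).$$
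The derivative of this Fourier transform is bounded by $\int|\sum x_i|f\le\sqrt2$.

Let $D_T=H_{2T}-H_T$. Its Fourier transform is supported in $\{T\le|t|\le4T\}$. Moreover,
$\int D_T=0$ and $\int|yD_T(y)|\,dy\le C/T$. For $T\ge1/(4r)$, inequality (\ref{eq:carlson}) and
Lemma \ref{lem:mono}(ii) give, respectively,
$$\|D_T*(f_r)_*\|_1\le C\sqrt{Tr^{15}},\qquad \|D_T*(\tilde f-f_r)_*\|_1\le\frac{C}{Tr^3}.$$
For $T_0\le T\le a^{-7}$ take $r=a$. Then $\tilde f-f_r=0$, so
$\|D_T*\tilde f_*\|_1\le C\sqrt{Ta^{15}}$. For $T>a^{-7}$ take $r=T^{-1/7}$, which gives
$\|D_T*\tilde f_*\|_1\le CT^{-4/7}$. Sum over $T=2^jT_0$, $j\ge0$. Since
$H_T*\tilde f_*\to\tilde f_*$ in $L^1$,
$$\|\tilde f_*-H_{T_0}*\tilde f_*\|_1\le Ca^4=C\rho .$$
Therefore $\|f_*-H_{T_0}*f_*\|_1\le C(\rho+m)$, and (\ref{eq:lowpart}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solid}]
The left-hand side is lower semicontinuous in $\theta$ and the right-hand side is continuous, so we may
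assume that all $\theta_i\neq0$. Then $U=(\theta_iX_i)_{i\le n}$ has a $0$-monotone density $f$, and
$f_*$ is the density of $\theta\cdot X$. Put $Q=|U|^2$, $P(x)=\sum x_i^4$, and
$$f^{\rho}=2(P/\rho)^2\,1_{\{P\le\rho,\ |x|^2\le2\}}\,f\qquad(\rho>0).$$
Each $f^\rho$ is $8$-monotone, because $x_i\partial_i\log P\le4$. Also
$$\int_0^\infty f^\rho\,\frac{d\rho}\rho=f1_{\{|x|^2\le2\}},\qquad
\int_0^\infty\rho f^\rho\,\frac{d\rho}\rho\le2Pf .$$
Apply Lemma \ref{lem:piece} to $f^\rho$ and integrate against $d\rho/\rho$. Since $\bE Q=1$,
$$\|f_*-\bE\gamma_Q\|_1\le C\,\bE P(U)+C\,\bP(Q<1/2)+2\,\bP(Q>2)\le C\,\bE P(U)+C\Var Q .$$
Finally, let $\dot\gamma=\partial_v\gamma_v|_{v=1}$. We have
$\|\gamma_v-\gamma_1-(v-1)\dot\gamma\|_1\le C(v-1)^2$ for all $v>0$. This follows from Taylor's formula
when $|v-1|\le1/2$, and from the triangle inequality otherwise.
Hence $\|\bE\gamma_Q-\gamma_1\|_1\le C\Var Q$.
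\end{proof}

Convexity enters through the following result of Klartag \cite[Theorem 6.1]{K3}. It is stated there for
smooth $u$, and extends by the approximation used for \cite[Theorem 1.1]{K3}.

\begin{lemma}\label{lem:klartag}
Let $k>1$, and let $R$ have density $e^{-u}$ on $\bR^n_+$, with $u(x_1^k,\dots,x_n^k)$ convex.
Then for every locally Lipschitz $F$ with $F(R)$ integrable,
$$\Var F(R)\le\frac{k^2}{k-1}\sum_i\bE\,R_i^2\,(\partial_iF(R))^2 .$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Since $u$ is non-decreasing, $u(x_1^{2\kappa},\dots,x_n^{2\kappa})$ is convex as well.
Lemma \ref{lem:klartag}, with $k=2\kappa$ and $R_i=|X_i|$, gives
$\Var(\sum\theta_i^2X_i^2)\le16\kappa\sum\theta_i^4\bE X_i^4$. Now apply Theorem \ref{thm:solid}.
The bound $\bE X_i^4\le C_\kappa$ is \cite[Lemma 2.2]{Gr}, and also follows from
Lemma \ref{lem:onedim} below.
\end{proof}

\section{A Class of Densities without Symmetries}

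In this section we prove Theorem \ref{thm:general} and Theorem \ref{thm:main}(a). Let
$X\in\cC(\kappa,\lambda)$ and $\bar X=X-\bE X$. We first express $X$ through independent signs and a
log-concave vector with a bounded Poincar\'e constant. We then estimate the characteristic functions
of the marginals.

Let $J$ be the set of indices with a non-linear chart, and let $Y_i=\phi_i(X_i)$. By a change of
variables, $Y$ has density proportional to $e^{-V(y)}\prod_{i\in J}y_i^{\kappa-1}1_{\{y_i>0\}}$,
which is log-concave. Moreover,
$$X_i=\xi_iR_i,\qquad\text{where $Y,\xi_1,\dots,\xi_n$ are independent.}$$
Here $\xi_i=1$ unless $\phi_i$ is folded. In the folded case $\xi_i$ equals $1$ or $-1/b$, with
probabilities $b/(1+b)$ and $1/(1+b)$. Then $\Var\xi_i=1/b$ and
$1=\Var X_i\ge\Var(\xi_i)\,\bE R_i^2$, so
\begin{equation}\label{eq:folded}
\bE R_i^2\le\lambda\qquad\text{if $\phi_i$ is folded.}
\end{equation}
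In all cases $1/\lambda\le|\xi_i|\le1$ and $s_i^2:=\Var R_i\le\lambda$.

\begin{remark}\label{rem:examples}
Suppose that no chart is linear, that $V$ is non-decreasing in each coordinate on $\bR^n_+$, and that
$\Var X_i=1$. Then a covariance bound is automatic. Indeed, $R_i$ has a non-increasing density, so
$(\bE R_i)^2\le\frac34\bE R_i^2$. Hence $\bE X_i^2\le4$ and $s_i\ge1/2$. By Lemma \ref{lem:klartag},
$$\Var(v\cdot X)=\sum_iv_i^2\Var(\xi_i)\bE R_i^2+\Var\Big(\sum_iv_i(\bE\xi_i)R_i\Big)
\le\frac{\kappa^2}{\kappa-1}\sum_iv_i^2\bE X_i^2\le\frac{4\kappa^2}{\kappa-1}|v|^2 .$$
\end{remark}

Let $\mu_i=\bE Y_i$. Put $Z_i=\kappa\mu_i^{\kappa-1}(Y_i-\mu_i)$ for $i\in J$, and $Z_i=Y_i-\mu_i$
otherwise. Write $R_i=\psi_i(Z_i)$. Thus $\psi_i'(Z_i)=(Y_i/\mu_i)^{\kappa-1}$ for $i\in J$, and
$\psi_i'=1$ otherwise.

\begin{lemma}\label{lem:onedim}
For all $i$ and $q\ge2$ we have $cs_i\le\|Z_i\|_2\le\kappa s_i$ and
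$\|\psi_i'(Z_i)\|_q+\|\bar X_i\|_q\le C_q$. If $\phi_i$ is folded, then $\|R_i\|_q\le C_q$.
If $i\in J$, then $\|\psi_i'(Z_i)-1\|_2\le C\mu_i^{-\kappa}$.
\end{lemma}

\begin{proof}
By Borell's lemma (see \cite{BGVV}), $\|Z_i\|_q\le C_q\|Z_i\|_2$. This settles the linear case.
Let $i\in J$. Borell's lemma also gives $\|Y_i\|_q\le C_q\mu_i$, which bounds $\psi_i'(Z_i)$.
The inequality $|y^\kappa-a^\kappa|\ge a^{\kappa-1}|y-a|$, with $a=(\bE R_i)^{1/\kappa}\ge\mu_i$,
shows that $\|Z_i\|_2\le\kappa s_i$. On the other hand,
$|R_i-\mu_i^\kappa|\le|Z_i|\max\{1,\psi_i'(Z_i)\}$, so $\|R_i-\bE R_i\|_q\le C_q\|Z_i\|_2$.
This gives $s_i\le C\|Z_i\|_2$ and, with (\ref{eq:folded}), the bounds on $R_i$ and $\bar X_i$.
Finally, $|y^{\kappa-1}-1|\le C|y-1|(1+y^\kappa)$ for $y>0$. Hence
$\|\psi_i'(Z_i)-1\|_2\le C\|Y_i/\mu_i-1\|_4\le C\mu_i^{-\kappa}$.
\end{proof}

The KLS theorem \cite[Theorem 1.1]{BKL} states, after a linear change of variables, that every
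log-concave random vector $Z$ and every locally Lipschitz $F$ satisfy
\begin{equation}\label{eq:KLS}
\Var F(Z)\le C_0\,\|\Cov Z\|_{op}\,\bE|\nabla F(Z)|^2,
\end{equation}
with $C_0$ universal.

\begin{lemma}\label{lem:poincare}
We have $\Cov Z\le C\,\mathrm{Id}$. Consequently, for $q\ge2$ and locally Lipschitz $F$,
$$\|F(Z)-\bE F(Z)\|_q\le C_q\big\|\,|\nabla F(Z)|\,\big\|_q .$$
\end{lemma}

\begin{proof}
Let $L\ge\sqrt\lambda$ be a constant to be chosen. Put $J_0=\{i\in J;\ \mu_i^\kappa\le L\}$ and
$J_1=J\setminus J_0$. It suffices to bound $\Var(v\cdot Z)$ for unit vectors $v$ supported in one of
the sets $J^c$, $J_0$, $J_1$. On $J^c$ we have $Z_i=\bar X_i$, and the bound is $\lambda$.

By Pr\'ekopa's theorem, $(R_i)_{i\in J}$ satisfies the hypothesis of Lemma \ref{lem:klartag} with
$k=\kappa$. For $v$ supported in $J_0$, that lemma gives
$$\Var(v\cdot Z)\le\frac{\kappa^2}{\kappa-1}\sum_iv_i^2\mu_i^{2\kappa-2}\,\bE Y_i^2\le CL^2 .$$

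By (\ref{eq:folded}), all charts in $J_1$ are one-sided, so $X_i=\psi_i(Z_i)$ there. Let
$\Lambda<\infty$ be the norm of the covariance matrix of the log-concave vector $(Z_i)_{i\in J_1}$.
For $v$ supported in $J_1$, inequality (\ref{eq:KLS}) and Lemma \ref{lem:onedim} give
$$\Var(v\cdot X-v\cdot Z)\le C_0\Lambda\sum_iv_i^2\,\bE(\psi_i'(Z_i)-1)^2\le C\Lambda/L^2 ,$$
with $C$ independent of $L$. Thus $\sqrt\Lambda\le\sqrt\lambda+C\sqrt\Lambda/L$, and
$\Lambda\le4\lambda$ once $L$ is large enough.

The case $q=2$ of the second assertion now follows from (\ref{eq:KLS}). The general case follows in the
usual way, by applying it to the signed power of order $q/2$ of $F$ minus its median.
\end{proof}

\begin{lemma}\label{lem:sums}
\begin{enumerate}
\item[(i)] If $g_i$ are locally Lipschitz with $|g_i'(x)|\le1+|x|$, then for $a\in\bR^n$ and $q\ge2$,
$$\Big\|\sum_ia_i\big(g_i(\bar X_i)-\bE g_i(\bar X_i)\big)\Big\|_q\le C_q|a| .$$
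\item[(ii)] For every symmetric matrix $(a_{ij})$,
$\ \Var\big(\sum_{i,j}a_{ij}\bar X_i\bar X_j\big)\le C\sum_{i,j}a_{ij}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $h_i(Z_i)=\bE[g_i(\bar X_i)\mid Z]$. Given $Z$, the variables $g_i(\bar X_i)-h_i(Z_i)$ are
independent and centered. Their $L^q$ norms are at most $C_q$. By the Marcinkiewicz--Zygmund and
Minkowski inequalities, their sum with weights $a_i$ has $L^q$ norm at most $C_q|a|$.
Next, $h_i'(Z_i)=\psi_i'(Z_i)\,\bE[\xi_ig_i'(\bar X_i)\mid Z]$ has $L^q$ norm at most $C_q$.
Apply Lemma \ref{lem:poincare} to $\sum a_ih_i(Z_i)$.

(ii) By (i) we may assume that $a_{ii}=0$. Let $F$ be the quadratic form, and put
$F_i=2\sum_ja_{ij}\bar X_j$. The Efron--Stein inequality for the $\xi_i$, and
Lemma \ref{lem:poincare} for $\bE[F\mid Z]$, give
$$\Var F\le\sum_{i\ \mathrm{folded}}\bE\,R_i^2F_i^2+C\sum_i\bE\,\psi_i'(Z_i)^2F_i^2
\le C\sum_i\|F_i\|_4^2 .$$
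By (i), $\|F_i\|_4^2\le C\sum_ja_{ij}^2$.
\end{proof}

From now on $\theta\in S^{n-1}$ is fixed. Define $\alpha\ge0$ by
$\alpha^2=\bE_\delta\big(\bE_X(\delta\theta\cdot\bar X)^3\big)^2$.

\begin{lemma}\label{lem:third}
We have $\alpha\le C\|\theta\|_\infty\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $m_{ijk}=\bE\bar X_i\bar X_j\bar X_k$ and $v_i=\sum_jm_{ijj}\theta_j^2$. For fixed $i$ we have
$\sum_{j,k}m_{ijk}^2=\Cov(X_i,\sum_{j,k}m_{ijk}\bar X_j\bar X_k)$, so $\sum_{j,k}m_{ijk}^2\le C$ by
Lemma \ref{lem:sums}(ii). Similarly, $|v|^2=\Cov(v\cdot X,\sum_j\theta_j^2\bar X_j^2)$ gives
$|v|^2\le C\tau$. By orthogonality of the Walsh functions,
$$\alpha^2=6\sum_{i,j,k\text{ distinct}}m_{ijk}^2\theta_i^2\theta_j^2\theta_k^2
+\sum_i\theta_i^2(3v_i-2m_{iii}\theta_i^2)^2 .$$
Since $3\theta_i^2\theta_j^2\theta_k^2\le\theta_i^6+\theta_j^6+\theta_k^6$, this is at most
$C\sum\theta_i^6+C\|\theta\|_\infty^2|v|^2\le C\|\theta\|_\infty^2\tau$.
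\end{proof}

Let $\bG$ be the centered Gaussian vector with the same covariance as $X$. It also belongs to
$\cC(\kappa,\lambda)$, with linear charts. Let $\nu$ be the law of $\bar X$ minus the law of $\bG$.
Put $K_t(w)=\prod_i\cos(t\theta_iw_i)$, and define $D(t)\ge0$ by
$$D(t)^2=\bE_\delta\Big|\int e^{it\,\delta\theta\cdot x}\,d\nu(x)\Big|^2
=\iint K_t(x-y)\,d\nu(x)\,d\nu(y).$$

\begin{prop}\label{prop:low}
For all $t$, $\ D(t)^2\le Ce^{-t^2}(t^6\alpha^2+t^8\tau^2)+Ct^{16}\tau^4$.
\end{prop}

\begin{proof}
For $w\in\bR^n$ let $p_j=\sum_i(\theta_iw_i)^j$ and $h=t^2(|p_2-2|+\sqrt{p_4})$. Put
$$z_1=\tfrac12t^2(p_2-2),\qquad z_2=\tfrac1{12}t^4p_4,\qquad z_3=\tfrac1{45}t^6p_6,$$
$$P_t(w)=1-z_1-z_2-z_3+\tfrac12z_1^2+z_1z_2-\tfrac16z_1^3 .$$
Note that $|z_j|\le h^j$ and $t^8p_8\le h^4$. If $h\le1$, then $|t\theta_iw_i|\le1$ for all $i$, and
the Taylor series of $\log\cos$ gives
$$e^{t^2}K_t=\exp\big(-z_1-z_2-z_3+O(h^4)\big)=P_t+O(h^4).$$
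If $h>1$, then $|K_t|+|P_t|\le Ch^3$. So for every $w$,
\begin{equation}\label{eq:taylor}
|K_t-e^{-t^2}P_t|\le C(e^{-t^2}h^4+h^8).
\end{equation}
Take $w=U-U'$, where $U,U'$ are independent and each is distributed as $\bar X$ or as $\bG$. Then
$$p_2-2=\sum\theta_i^2(U_i^2-1)+\sum\theta_i^2(U_i'^2-1)-2\sum\theta_i^2U_iU_i' .$$
Each sum has $L^8$ norm at most $C\sqrt\tau$, by Lemma \ref{lem:sums}(i), which for the last sum is
applied conditionally on $U'$. Also $\|p_4\|_4\le C\tau$. Thus $\|h\|_8\le Ct^2\sqrt\tau$, and the
error in (\ref{eq:taylor}) contributes at most $Ce^{-t^2}t^8\tau^2+Ct^{16}\tau^4$ to $D(t)^2$.

The measure $\nu$ annihilates polynomials of degree at most $2$. So $\nu\otimes\nu$ annihilates all
polynomials of degree at most $5$, and all monomials of degree $6$ except those of bidegree $(3,3)$.
The polynomial $P_t$ has degree $6$, with leading homogeneous part
$$-t^6\Big(\frac{p_2^3}{48}-\frac{p_2p_4}{24}+\frac{p_6}{45}\Big)
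=-\frac{t^6}{720}\,\bE_\delta(\delta\theta\cdot w)^6 .$$
Moreover, $\iint(v\cdot(x-y))^6\,d\nu\,d\nu=-20\big(\bE(v\cdot\bar X)^3\big)^2$ for every $v$.
Hence $\iint P_t(x-y)\,d\nu\,d\nu=t^6\alpha^2/36$.
\end{proof}

\begin{prop}\label{prop:high}
Let $W=X-X'$, where $X'$ is an independent copy of $X$, and let $\eta=\|\theta\|_\infty/s$.
There is $c_0=c_0(\kappa,\lambda)>0$ such that:
\begin{enumerate}
\item[(i)] $\bE|K_t(W)|\le e^{-t^2/16}+C\tau^4$ for $|t|\le c_0/\beta$;
\item[(ii)] $\bE|K_t(W)|\le C_M\eta^M$ for $|t|\ge c_0/\beta$ and every $M\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
In both parts we use $|K_t(W)|\le\exp(-\frac12\sum_i\sin^2(t\theta_iW_i))$.

(i) The set $I=\{i;\ |\theta_i|\le2\beta\}$ satisfies $\sum_{I}\theta_i^2\ge1/2$.
Choose a constant $A$ with $A^2\ge\max_i\bE W_i^4$, and let $g(w)=\min\{w^2,A(2A-|w|)_+\}$.
This function is $2A$-Lipschitz, and $\bE g(W_i)\ge2-\bE W_i^4/A^2\ge1$.
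So $F=\sum_I\theta_i^2g(W_i)$ has mean at least $1/2$. Apply Lemma \ref{lem:sums}(i) conditionally on
$X'$, and then to $\bE[F\mid X']$. This gives $\|F-\bE F\|_8\le C\sqrt\tau$, and so
$\bP(F<1/4)\le C\tau^4$. Let $c_0=1/(4A)$. If $i\in I$ and $g(W_i)\ne0$, then $|t\theta_iW_i|\le1$.
Hence $\sum_i\sin^2(t\theta_iW_i)\ge t^2F/2$, which proves (i).

(ii) Fix an integer $k\ge2\kappa M$. We may assume that $\eta$ is small in terms of
$k,\kappa,\lambda$. Give the index $i$ the weight $\omega_i=\theta_i^2s_i^2/s^2\le\eta^2s_i^2$.
The weights add up to $1$, and we ignore indices of weight zero. Call $i$ and $j$ \emph{neighbours}
if $|\Cov(Z_i,Z_j)|>\|Z_i\|_2\|Z_j\|_2/(2k)$. In particular, $i$ is its own neighbour.
Lemma \ref{lem:poincare} gives $\sum_j\Cov(Z_i,Z_j)^2\le C\Var Z_i$. So the sum of $\Var Z_j$ over the
neighbours of $i$ is at most $Ck^2$. By Lemma \ref{lem:onedim}, their total weight is at most
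$Ck^2\eta^2\le1/(4k)$.

Let $\epsilon_i=\sqrt{\omega_i/\eta}$, and let $B_i$ be the event
$|\sin(t\theta_iW_i)|\le\epsilon_i$. If $\sum_i\omega_i1_{B_i}\le1/2$, then
$|K_t(W)|\le e^{-1/(4\eta)}$. Otherwise, choosing indices one after another shows that
$$\sum\omega_{i_1}\cdots\omega_{i_k}1_{B_{i_1}\cap\dots\cap B_{i_k}}\ge4^{-k},$$
where the sum is over $k$-tuples of which no two entries are neighbours. By Markov's inequality,
it suffices to prove that each such tuple satisfies
\begin{equation}\label{eq:tuple}
\bP(B_{i_1}\cap\dots\cap B_{i_k})\le C_k\zeta^k,\qquad\text{where }\zeta=\eta^{1/(2\kappa)}\le\tfrac12 .
\end{equation}

The vector $(Z_{i_j}/\|Z_{i_j}\|_2)_{j\le k}$ is centered and log-concave, and the eigenvalues of its
covariance lie in $[\frac12,\frac32]$. Its density is therefore at most $C_k\prod_je^{-c_k|z_j|}$
(see, for example, \cite[Lemma 3.3]{Ko}). Condition on $\xi$ and $X'$, which are independent of $Z$.
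Then $B_i$ is a condition on the single variable $z=Z_i/\|Z_i\|_2$. To prove (\ref{eq:tuple}), we show
that the corresponding set of $z$ has measure at most $C_k\zeta$ with respect to $e^{-c_k|z|}dz$.

If $i\in J$, put $\varrho=\mu_i/\sqrt{\Var Y_i}$. The range $0<Y_i<\zeta\mu_i$ is an interval of
length $\zeta\varrho$ in $z$, on which $|z|\ge\varrho/2$. It contributes at most $C_k\zeta$.
On the remaining range, or on all of $\bR$ if $i\notin J$, the phase $t\theta_iW_i$ is a monotone
function of $z$. Its derivative is monotone, with modulus at least
$d=c|t\theta_i|s_i\zeta^{\kappa-1}$. On any subinterval of length at most $1$, the phase therefore
carries Lebesgue measure to a density that is monotone on an interval, is bounded by $1/d$, and has mass
at most $1$. The $\pi$-periodization of this density is at most $1/\pi+1/d$. So $B_i$ occupies a part
of the subinterval of length at most
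$$C\epsilon_i\Big(1+\frac1d\Big)\le C\sqrt\eta+\frac{C\zeta^{1-\kappa}}{|t|s\sqrt\eta}
\le C\sqrt\eta\,\zeta^{1-\kappa}=C\zeta .$$
Here we used $|t|\ge c_0/\beta\ge c_0/\|\theta\|_\infty$. Summing over unit intervals against the weight
$e^{-c_k|z|}$ proves (\ref{eq:tuple}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\Sigma=\Cov X$. Then
$\sigma_{\delta\theta}^2-1=\sum_{i\ne j}\delta_i\delta_j\theta_i\theta_j\Sigma_{ij}$ has second moment
at most $2\sum_i\theta_i^4\sum_j\Sigma_{ij}^2\le2\lambda\tau$. By Bonami's hypercontractive inequality
its fourth moment is at most $C\tau^2$. Hence $\bP_\delta(\sigma_{\delta\theta}^2<1/2)\le C\tau^2$.
For the other $\delta$ we apply Esseen's smoothing inequality \cite[Section XVI.3]{F}.
Minkowski's inequality then gives, for every $T>0$,
\begin{equation}\label{eq:esseen}
\big(\bE_\delta\Delta(\delta\theta)^2\big)^{1/2}\le C\int_0^T\frac{D(t)}t\,dt+\frac CT+C\tau .
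\end{equation}
By Proposition \ref{prop:low}, the integral over $[0,\tau^{-1/8}]$ is at most $C(\alpha+\tau)$.
For larger $t$ we use
$$D(t)^2\le2\,\bE K_t(X-X')+2\,\bE K_t(\bG-\bG'),$$
where $\bG'$ is an independent copy of $\bG$, and we apply Proposition \ref{prop:high} to both terms.
For $\bG$ the parameter in part (ii) is $\|\theta\|_\infty\le\sqrt\lambda\,\eta$.

Let $T_1=c_0/\beta\le c_0/\tau$. If $\tau^{-1/8}\le t\le T_1$, then $D(t)\le C\tau^2$.
So the integral over $[0,T_1]$ is at most $C(\alpha+\tau)$. With $T=T_1$, the right-hand side of
(\ref{eq:esseen}) is at most $C(\alpha+\tau+\beta)$.

If $\eta<1$, we may also take $T=T_1\eta^{-M}$. For $t\ge T_1$ we have $D(t)\le C_M\eta^{M+1}$.
So both the integral over $[T_1,T]$ and $1/T$ are at most $C_M\eta^M$. Altogether,
$$\big(\bE_\delta\Delta(\delta\theta)^2\big)^{1/2}\le C_M\big(\alpha+\tau+\min\{\beta,\eta^M\}\big).$$
In general $\alpha+\tau\le C\|\theta\|_\infty\sqrt\tau$, by Lemma \ref{lem:third}.
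In the symmetric case $\alpha=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Here $X\in\cC(\kappa,1)$, with all charts equal to $|x|^{1/\kappa}$ and $R_i=|X_i|$. The vector is
symmetric, and $\Delta(\delta\theta)=d_K(\theta\cdot X,G)$ for every $\delta$.
Apply Theorem \ref{thm:general}.
\end{proof}

\section{The Extremal Cases}

In this section we prove the optimality statements made in the introduction.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(i)] If $X$ is uniform in $[-\sqrt3,\sqrt3]^n$, then $d_K(\theta\cdot X,G)\ge c\tau$ for every
$\theta\in S^{n-1}$.
\item[(ii)] For $n\ge4$ and $1<\kappa\le n$ there is $X$ as in Theorem \ref{thm:main}(b), with
$\bE X_i^4\le C$, such that $d_K(\theta\cdot X,G)\ge c\kappa/n$ for every $\theta\in S^{n-1}$.
\item[(iii)] For $L\ge1$ and $n\ge n_0(L)$ there is $X$ as in Theorem \ref{thm:main}(a), for all
$\kappa>1$, with $\sum_i\Var|X_i|=L$ and $d_K(\theta\cdot X,G)\ge c_L/\sqrt n$ in the diagonal direction.
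\item[(iv)] For every $\theta\in S^{n-1}$ there is an isotropic log-concave $X$ such that
$\Delta(\delta\theta)\ge c\|\theta\|_\infty\sqrt\tau$ for all $\delta$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $F$ be the characteristic function of $\theta\cdot X$. Let $\chi\ge0$ be smooth and compactly
supported, and let $t_*\in\bR$. Integrating by parts against $e^{it_*y}\hat\chi(y)$ gives
\begin{equation}\label{eq:test}
\Big|\int\chi(t-t_*)\big(F(t)-e^{-t^2/2}\big)\,dt\Big|\le C_\chi(1+|t_*|)\,d_K(\theta\cdot X,G).
\end{equation}

(i) For $|y|<\pi$ we have $\log\sinc y\le-y^2/6-y^4/180$. Thus $F(t)\le e^{-t^2/2-t^4\tau/20}$ on
$[\frac12,1]$, and (\ref{eq:test}) applies.

(ii) Let $X$ be isotropic with density proportional to $\exp(-b|x|^{1/\kappa})$. Up to a constant,
$u(x_1^\kappa,\dots,x_n^\kappa)=b\|x\|_{2\kappa}$, which is convex and non-decreasing on $\bR^n_+$.
The function $\exp(-by^{1/(2\kappa)})$ is completely monotone. By Bernstein's theorem, $X$ is a standard
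Gaussian vector multiplied by an independent factor $\sqrt A$, where $\bE A=1$.
Computing $\bE|X|^{2z}$ in polar coordinates gives
$$\ell(z):=\log\bE A^z=\log\Gamma(\kappa(n+2z))-\log\Gamma(n/2+z)+\text{an affine function of }z .$$
Recall that $(\log\Gamma)''(y)=\sum_{j\ge0}(y+j)^{-2}$ lies between $1/y$ and $1/y+1/y^2$.
So $c\kappa/n\le\ell''\le C\kappa/n$ on $[0,2]$. Differentiating the series twice gives
$\ell''''(0)\le C\kappa/n^3$.

Since $\ell(0)=\ell(1)=0$, we get $\bE X_i^4=3e^{\ell(2)}\le C$. Moreover, $\log A$ has variance of
order $\kappa/n$ and fourth central moment at most $C\kappa^2/n^2$. Apply the Paley--Zygmund inequality
to the squared difference of two independent copies of $\log A$. It gives
$\bP(|\log A|\ge c\sqrt{\kappa/n})\ge c$. Hence, for $t\in[\frac12,1]$,
$$F(t)-e^{-t^2/2}=e^{-t^2/2}\,\bE\Big[e^{-(A-1)t^2/2}-1+\tfrac12(A-1)t^2\Big]
\ge c\,\bE\min\{(A-1)^2,1\}\ge\frac{c\kappa}n .$$

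(iii) Let $X_i=\delta_i(a+\sqrt{3L/n}\,U_i)$, where $a=\sqrt{1-L/n}$, the $U_i$ are uniform in
$[-1,1]$, and all variables are independent. For $n>4L$ the vector $(|X_i|)$ is uniform in a box in
$\bR^n_+$, so the hypotheses hold, and $\Var|X_i|=L/n$. We have
$$F(t)=\big(\cos(at/\sqrt n)\,\sinc(\sqrt{3L}\,t/n)\big)^n .$$
Let $t_*=2\pi\sqrt n/a$. For $|t-t_*|\le1$ and $n$ large, $F(t)-e^{-t^2/2}\ge ce^{-CL}$.
Now use (\ref{eq:test}).

(iv) We may assume that $\theta_1=\|\theta\|_\infty$. Our examples are invariant under sign changes of
$X_2,\dots,X_n$, so $\Delta(\delta\theta)$ does not depend on $\delta$. By (\ref{eq:test}), it suffices
to show that $-\operatorname{Im}F\ge c\,\theta_1\sqrt\tau$ on $[t_0,2t_0]$, for a small universal $t_0>0$.

If $\theta_1^4\ge\tau/2$, take independent coordinates, with $X_1$ a centered exponential variable and
the others Gaussian. Then $|F(t)|\ge c$ and $\arg F(t)=\arctan(t\theta_1)-t\theta_1$.
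So $-\operatorname{Im}F\ge c\theta_1^3\ge c\theta_1\sqrt\tau$.

If $\theta_1^4<\tau/2$, put $b_j=\theta_j^2/\sqrt\tau$ for $j\ge2$, so that $\sum b_j^2\le1$.
Let $S$ have density proportional to $e^{-2y^2}$ on $[-\frac12,\frac12]$, and let $U_j$ be uniform in
$[-1,1]$, all independent. Put $X_1=a_1S$ and $X_j=a_j(1+b_jS)U_j$, where the constants $a_j\in[c,C]$
make $X$ isotropic. This vector is log-concave, because its support is convex and
$-2y^2-\sum_j\log(1+b_jy)$ is concave on $[-\frac12,\frac12]$. Let
$g(y)=\prod_{j\ge2}\sinc(t\theta_ja_j(1+b_jy))$. Then $g\ge c$. Since $(\log\sinc)'(y)\le-y/3$ on
$[0,\pi)$, we also have $-g'\ge c\sum_{j\ge2}\theta_j^2b_j\ge c\sqrt\tau$. By the symmetry of $S$,
\[-\operatorname{Im}F(t)=\tfrac12\,\bE\big[\sin(t\theta_1a_1S)\,(g(-S)-g(S))\big]
\ge c\,\theta_1\sqrt\tau .\qedhere\]
\end{proof}

\section{The $p$-Convex Case}

In this section we prove Theorem \ref{thm:pconvex}. As in \cite{Gr}, the aim is to give the marginals a
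random scale. We use two blocks of coordinates whose norms have an almost constant product, while their
ratio fluctuates. Put $\epsilon=1-2^{1-1/p}>0$ and $a=\sqrt{1+\epsilon/2}$, and let
$$K=\big\{(x,y)\in\bR^n\times\bR^n;\ |x|\,|y|\le1,\ |x|\le a,\ |y|\le a\big\}.$$

\begin{prop}
The body $K$ is $p$-convex.
\end{prop}

\begin{proof}
Clearly $K=-K$. Let $(x,y),(x',y')\in K$. Put $b=t^{1/p}$ and $b'=(1-t)^{1/p}$, where we may assume that
$0<t\le1/2$. Then $b\le(1-\epsilon)t$ and $b'\le1-t$. Hence $b+b'\le1-\epsilon t$ and $bb'\le t$.
In particular, $|bx+b'x'|\le a$ and $|by+b'y'|\le a$. Finally,
\[|bx+b'x'|\,|by+b'y'|\le b^2+b'^2+2a^2bb'=(b+b')^2+\epsilon bb'\le1 .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pconvex}]
Let $X^{(n)}$ be uniform in $K$. The body is invariant under $O(n)\times O(n)$ and under the exchange of
the two blocks. So $X^{(n)}$ is unconditional, and a multiple of it is isotropic. The distance to the
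family of all Gaussian laws is unchanged by scaling, so we work with $\sqrt nX^{(n)}$.

In polar coordinates, $X^{(n)}=(\rho_ne^{T_n}\Theta,\ \rho_ne^{-T_n}\Theta')$. Here $\Theta,\Theta'$ and
$(\rho_n,T_n)$ are independent, $\Theta$ and $\Theta'$ are uniform on $S^{n-1}$, and $(\rho_n,T_n)$ has
density proportional to $\rho^{2n-1}$ on $\{0<\rho\le\min\{1,ae^{-|T|}\}\}$.
Hence $(\rho_n,T_n)$ converges in law to $(1,T)$, where $T$ is uniform in $[-\log a,\log a]$.

Suppose that the theorem fails. Then, along a sequence $n\to\infty$, there are unit vectors
$\theta^{(n)}=(\theta',\theta'')\in\bR^n\times\bR^n$ and Gaussian variables $G_n$ with
$d_K(\sqrt n\,\theta^{(n)}\cdot X^{(n)},G_n)\to0$. Pass to a subsequence along which
$|\theta'|^2\to r\in[0,1]$. Since $\sqrt n\,\Theta_1$ converges in law to $G$, the variables
$\sqrt n\,\theta^{(n)}\cdot X^{(n)}$ converge in law to
$$\sqrt A\,G,\qquad A=re^{2T}+(1-r)e^{-2T},$$
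with $G$ and $T$ independent. This is also the limit in law of $G_n$, so it is Gaussian.
But $A$ is non-constant for every $r\in[0,1]$. The kurtosis of $\sqrt A\,G$ is therefore
$3\,\bE A^2/(\bE A)^2>3$, a contradiction.
\end{proof}

\end{document}
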